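# A One-Martingale Proof of Convergence for Internal-State Policy-Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The IState-GPOMDP algorithm of Aberdeen and Baxter estimates the performance gradient of a finite state controller from a single trajectory. Its estimates converge almost surely to a discounted approximation of the gradient, which becomes exact as the discount factor tends to one. The existing proof applies the ergodic theorem to a function of the entire future of a stationary process. This paper replaces that argument by one conditional expectation, which shows that the accumulated error is a bounded term plus a martingale with bounded increments. The proof invokes no ergodic theorem and covers arbitrary initial states, transient states, periodic chains and noisy rewards without separate cases. The same martingale gives a finite-time error bound.

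**Keywords:** Policy Gradient, Finite State Controllers, Eligibility Traces, Martingales

## 1. Introduction

An agent that sees only part of the state of its world may need memory in order to act well. Aberdeen and Baxter (2002), hereafter AB, supply memory through a stochastic finite state controller and train it by gradient ascent on the average reward. When no model of the world is available, the gradient is estimated by IState-GPOMDP, an extension of the GPOMDP algorithm of Baxter and Bartlett (2001).

The main guarantee for this method is AB's Theorem 5, which identifies the almost sure limit of the estimates. Their Theorem 6 completes it by relating that limit to the true gradient. We prove both under the original assumptions.

The difficulty is that each reward is multiplied by an *eligibility trace*, which depends on the whole past. The existing proof converts this into a dependence on the whole future, appeals to ergodic theory, and then removes the unobserved part of the future. We instead add to the running total a bounded correction, chosen so that the expected gain at every step is exactly the claimed limit. Checking this involves only one transition.

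Section 2 fixes the model. Section 3 states the two theorems, explains the correction and discusses earlier proofs. Section 4 briefly treats the other two theorems in the body of AB. Complete proofs are in Appendix A, where the convergence theorem needs only A.1 and A.2.

## 2. Partially Observable Markov Decision Processes

### 2.1 Worlds and Controllers

The sets of world states, internal states (I-states), observations and actions are finite, and there are $n_u$ actions. Write $x_t=(i_t,g_t)$ for the world state and I-state at time $t$. The initial pair $x_0$ is arbitrary. From $x_t=(i,g)$, one step draws in turn:

1. an observation $y_t=y$, with probability $\nu(y|i)$;
2. an I-state $g_{t+1}=h$, with probability $\omega(h|\phi,g,y)$;
3. an action $u_t=u$, with probability $\mu(u|\theta,h,y)$;
4. a world state $i_{t+1}=j$, with probability $q(j|i,u)$;
5. a reward $\rho_{t+1}$ whose mean, given all earlier draws, is $r(j)$.

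Deterministic rewards are the case $\rho_t=r(i_t)$. The real parameter vectors $\theta$ and $\phi$ stay fixed along the trajectory. Thus $(x_t)$ is a Markov chain whose transition matrix $P$ has entries

$$p(j,h|i,g)=\sum_{y,u}\nu(y|i)\,\omega(h|\phi,g,y)\,\mu(u|\theta,h,y)\,q(j|i,u). \tag{1}$$

### 2.2 Mathematical Preliminaries

Distributions are row vectors and functions of $x$ are column vectors. In particular $r(i,g):=r(i)$, and $e$ is the column of ones. The norm $\|\cdot\|$ is the maximum norm on columns and the largest absolute row sum on matrices. The hypotheses are those of AB.

**Assumption 1** *For all $(\theta,\phi)$, exactly one probability vector $\pi$ satisfies $\pi P=\pi$.*

**Assumption 2** *Rewards have absolute value at most $R<\infty$.*

**Assumption 3** *The partial derivatives of $\mu$ and $\omega$ in their parameters exist, with absolute values at most $U<\infty$ and $Q<\infty$ respectively.*

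**Assumption 4** *The ratios $|\partial\mu/\partial\theta_k|/\mu$ and $|\partial\omega/\partial\phi_k|/\omega$ are at most $D<\infty$ and $B<\infty$ respectively.*

The average reward and, for $\beta\in[0,1)$, the vector of expected discounted rewards are

$$\eta:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\rho_t,\qquad J_\beta:=\sum_{n=0}^\infty\beta^nP^nr.$$

Separating the first term of the series gives the Bellman equation

$$J_\beta=r+\beta PJ_\beta. \tag{2}$$

The symbol $\nabla$ collects the partial derivatives in $(\theta,\phi)$. It suffices to treat one parameter at a time, so we fix one and use a prime for the derivative with respect to it.

## 3. Model Free Gradient Estimation

### 3.1 The IState-GPOMDP Algorithm

The *score* of the step from $t$ to $t+1$ is

$$\psi_{t+1}:=\frac{\omega'(g_{t+1}|\phi,g_t,y_t)}{\omega(g_{t+1}|\phi,g_t,y_t)}+\frac{\mu'(u_t|\theta,g_{t+1},y_t)}{\mu(u_t|\theta,g_{t+1},y_t)}.$$

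One of the two terms is zero, since the chosen parameter belongs to only one of $\theta$ and $\phi$. Hence $|\psi_t|\le C:=\max(B,D)$. The corresponding components of the trace and the estimate in AB's Algorithm 2 are

$$z_0=0,\qquad z_{t+1}=\beta z_t+\psi_{t+1},\qquad \Delta_T=\frac1T\sum_{t=1}^Tz_t\rho_t. \tag{3}$$

By induction, $|z_t|\le C/(1-\beta)$.

### 3.2 Convergence of the Estimates

The first theorem identifies what the algorithm computes.

**Theorem 1** (AB, Theorem 5) *Under Assumptions 1–4, for every $\beta\in[0,1)$ and every initial state, $\Delta_T\to\pi P'J_\beta$ with probability 1. Hence the full vector of estimates converges to $\pi(\nabla P)J_\beta$ with probability 1.*

The proof is in Appendix A.2. To see the idea, stop adding scores to the trace at time $t$. The decaying trace would still collect

$$\beta z_t\rho_{t+1}+\beta^2z_t\rho_{t+2}+\cdots,$$

whose conditional mean is $\beta z_t(PJ_\beta)(x_t)$. If we credit this amount in advance, the expected gain from the next step is $(P'J_\beta)(x_t)$, in which the trace no longer appears. A second correction, depending on $x_t$ alone, turns this gain into the constant $\pi P'J_\beta$.

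The second theorem shows that the bias vanishes with the discounting. Its proof is in Appendix A.3.

**Theorem 2** (AB, Theorem 6) *Under Assumptions 1–4, $\nabla\eta$ exists and $\pi(\nabla P)J_\beta=\nabla\eta+O(1-\beta)$ as $\beta\to1$.*

Together the two proofs also give a finite-time bound, derived in Appendix A.4.

**Corollary 3** *Under Assumptions 1–4 there is a constant $K>0$, independent of $\beta$, $T$ and $x_0$, such that for all $\epsilon>0$,*

$$\Pr\left(|\Delta_T-\pi P'J_\beta|\ge\epsilon+\frac{K}{T(1-\beta)^2}\right)\le2\exp\left(-\frac{T\epsilon^2(1-\beta)^2}{2K^2}\right).$$

### 3.3 Related Work

AB's proof of Theorem 1 follows Baxter and Bartlett (2001). It passes to a stationary process of states, observations and actions, and writes the limit as the expectation of a function of its infinite future. It then establishes ergodicity, applies the pointwise ergodic theorem, bounds the contribution of rewards after time $T$, and matches the resulting double sum with the algorithm. Arbitrary initial states are reached through asymptotic stationarity. None of these steps is needed here. They are replaced by the identity (7) and a second-moment estimate.

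Other analyses of eligibility traces truncate the trace, or study the state and trace together as a Markov chain on an infinite space; Yu (2015) uses both devices. Closest to our argument is the Poisson-equation method of stochastic approximation (Benveniste et al., 1990), which Tadić and Doucet (2017) apply to policy-gradient learning using geometric ergodicity. The underlying decomposition into a martingale and a telescoping term goes back to Gordin (1969). Telescoping a trace against a value function is also familiar in reinforcement learning (Sutton and Barto, 1998; Kimura and Kobayashi, 1998).

Our contribution is the explicit correction (6), which is affine in the trace, and the proof that results from it. Because the correction can be written down and checked directly, nothing has to be proved about the long-run behaviour of the state-trace chain.

For Theorem 2 we rederive the perturbation identity of Schweitzer (1968) and the expansion of $J_\beta$ due to Blackwell (1962). Yu (2005) already explains the limit through this expansion, so we claim no new idea there. The route avoids the assertion $P^n\to e\pi$ made by AB and by Baxter and Bartlett. That assertion does not follow from Assumption 1, as a chain alternating between two states shows.

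Finite-time bounds for GPOMDP are due to Bartlett and Baxter (2002). Corollary 3 recovers their sample size of order $\epsilon^{-2}(1-\beta)^{-2}$ without a mixing hypothesis, but not their explicit dependence on the mixing time. Glynn and Ormoneit (2002) obtain concentration from a Poisson equation in the same manner.

## 4. Truncated Series and Zero Gradients

Nothing in Section 3 depends on the following two results, whose proofs are in Appendix A.5. The first concerns AB's model-based algorithm GAMP, which truncates a series for the gradient.

**Theorem 4** (compare AB, Theorem 3) *Suppose in addition that $\|P^n-e\pi\|\le\exp(-\lfloor n/\tau\rfloor)$ for all $n\ge1$, where $\tau$ is a positive integer. Put $L=\min(D,n_uU)$ for a component of $\theta$ and $L=B$ for a component of $\phi$. Then*

$$\left|\eta'-\pi P'\sum_{n=0}^NP^nr\right|\le LR\tau\,\frac{\exp(-\lfloor N/\tau\rfloor)}{1-\exp(-1)}.$$

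AB state this with $n_uB$ in place of $L$, while their proof treats $\theta$ and obtains $n_uU$. Since $B$ does not constrain $\mu$, we read it as a misprint for $U$ in those components. Our proof is their estimate in matrix form.

The second result says that adjusting memory has no effect when actions ignore it.

**Theorem 5** (compare AB, Theorem 8) *If $\mu(u|\theta,h,y)$ does not depend on $h$ at a given $\theta$, then $\eta(\theta,\phi)$ does not depend on $\phi$. In particular $\nabla^\phi\eta=0$.*

AB observe this informally, and prove the vanishing of the gradient under a further condition on $\omega$.

## 5. Conclusion

Crediting the eligibility trace with its expected future rewards reduces the convergence of IState-GPOMDP to a calculation over one transition. Uniqueness of the stationary distribution enters only through the solvability of a finite linear system. This is why the initial state, periodicity and transient states need no special treatment.

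## Appendix A. Proofs

### A.1 Two Elementary Facts

Let $\mathbb E_t$ denote expectation given everything drawn before $y_t$. The first fact is the usual likelihood-ratio identity: for every column vector $f$,

$$\mathbb E_tf(x_{t+1})=(Pf)(x_t),\qquad \mathbb E_t[\psi_{t+1}f(x_{t+1})]=(P'f)(x_t). \tag{4}$$

Indeed, the outcome $(y,h,u,j)$ has probability $\nu\omega\mu q$ and score $(\omega\mu)'/(\omega\mu)$. Their product is the derivative of the summand in (1). Outcomes with $\omega\mu=0$ contribute to neither side, because a non-negative differentiable function has zero derivative wherever it vanishes.

The second fact is the existence of the classical deviation matrix (see Puterman, 1994).

**Lemma 6** *There is a matrix $H$ such that*

$$(I-P)H=I-e\pi,\qquad \pi H=0. \tag{5}$$

**Proof** Suppose the row vector $a$ satisfies $a=aP$. Then $|a|\le|a|P$ entrywise, and both sides have the same sum, so $|a|=|a|P$. By Assumption 1 the non-negative invariant vectors $|a|$ and $|a|-a$ are multiples of $\pi$, and hence so is $a$.

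Thus $\pi$ spans the left null space of $I-P$, so the range of $I-P$ is $\{f:\pi f=0\}$. This range contains every column of $I-e\pi$, which gives a solution $H$ of the first equation. Replacing $H$ by $H-e\pi H$ gives both. ■

### A.2 Proof of Theorem 1

**Proof** Put $f:=P'J_\beta$, so that the claimed limit is $\pi f$, and define

$$V_t:=\beta z_t\,(PJ_\beta)(x_t)+(Hf)(x_t). \tag{6}$$

Since $z_{t+1}$ is determined before $\rho_{t+1}$ is drawn, we may replace that reward by its mean $r(x_{t+1})$ in the following expectation:

$$\begin{aligned}
\mathbb E_t[z_{t+1}\rho_{t+1}+V_{t+1}]
&=\mathbb E_t\big[z_{t+1}J_\beta(x_{t+1})+(Hf)(x_{t+1})\big]&&\text{by (2)}\\
&=\beta z_t(PJ_\beta)(x_t)+f(x_t)+(PHf)(x_t)&&\text{by (3), (4)}\\
&=V_t+\pi f&&\text{by (5).}
\end{aligned} \tag{7}$$

Therefore

$$M_T:=T(\Delta_T-\pi f)+V_T-V_0,\qquad M_0:=0, \tag{8}$$

is a martingale. The sequences $z_t$, $\rho_t$ and $V_t$ are bounded by constants, so the increments of $M_T$ are bounded by some constant $c$.

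It remains to show that $M_T/T\to0$, for which we include Rajchman's classical argument. Martingale increments are orthogonal, so $\mathbb EM_T^2\le c^2T$. Hence $\sum_{n\ge1}(M_{n^2}/n^2)^2$ has finite expectation, and its terms tend to zero with probability 1. For $n^2\le T<(n+1)^2$ we have $|M_T|/T\le(|M_{n^2}|+2nc)/n^2$. So $M_T/T\to0$ with probability 1, and dividing (8) by $T$ gives $\Delta_T\to\pi f$. ■

### A.3 Proof of Theorem 2

**Proof** By (5), $r=(\pi r)e+(I-P)Hr$. The second term telescopes in $\sum_{t=1}^TP^tr$, so $\eta=\pi r$.

Shift the chosen parameter by $s$, obtaining $P_s$ and $\pi_s$. From (5) and $\pi_s=\pi_sP_s$,

$$\pi_s-\pi=\pi_s(I-P)H=\pi_s(P_s-P)H.$$

As $\pi_s$ is a probability vector, this shows that $\pi_s\to\pi$ when $s\to0$. Dividing by $s$ then gives $\pi'=\pi P'H$, and so

$$\eta'=\pi P'Hr. \tag{9}$$

Now let $G:=\sum_{n\ge0}\beta^nP^n$. The matrix $G(I-P)=I-(1-\beta)PG$ has norm at most 2, because $(1-\beta)PG$ is stochastic. Applying $G$ to the decomposition of $r$ gives

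$$J_\beta=\frac{\eta}{1-\beta}\,e+Hr-(1-\beta)PGHr. \tag{10}$$

By (5), $H=(I-P)H^2$, so $\|GHr\|\le2\|H^2r\|$ for every $\beta$. Finally, $P'e=0$ because $Pe=e$, and $\|P'\|\le C$ by (4). Multiplying (10) by $\pi P'$ and using (9) yields

$$|\pi P'J_\beta-\eta'|\le2C\|H^2r\|\,(1-\beta).\qquad ■$$

### A.4 Proof of Corollary 3

We use the inequality of Azuma (1967): a martingale with $M_0=0$ and increments bounded in absolute value by $c$ satisfies $\Pr(|M_T|\ge T\epsilon)\le2\exp(-T\epsilon^2/(2c^2))$.

**Proof** Write $m=1/(1-\beta)$. All implied constants below are deterministic and independent of $\beta$, $t$ and $x_0$.

By (10), $J_\beta=m\eta e+O(1)$. Thus $f=P'J_\beta=O(1)$, and (6) becomes $V_t=\beta m\eta z_t+O(m)$. Since $|z_t|\le Cm$ and $|z_{t+1}-z_t|\le2C$, we obtain $V_t=O(m^2)$ and $V_{t+1}-V_t=O(m)$.

For a suitable $K$, the martingale (8) therefore has increments bounded by $Km$, and $|V_T-V_0|\le Km^2$. Apply Azuma's inequality with $c=Km$. ■

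### A.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4** Differentiating (1) and summing absolute values along a row gives $\|P'\|\le L$. Here $P^n\to e\pi$ by hypothesis, so $P'e=0$, (5) and (9) give

$$\pi P'\sum_{n=0}^NP^nr=\pi P'(I-P^{N+1})Hr\longrightarrow\eta'.$$

The error is thus the sum over $n>N$ of the terms $\pi P'(P^n-e\pi)r$, each at most $LR\exp(-\lfloor n/\tau\rfloor)$ in absolute value. Every value of $\lfloor n/\tau\rfloor$ occurs at most $\tau$ times and is at least $\lfloor N/\tau\rfloor$. Summing the geometric series gives the bound. ■

**Proof of Theorem 5** Summing (1) over $h$ removes $\omega$ and leaves $\sum_{y,u}\nu(y|i)\mu(u|\theta,y)q(j|i,u)$, which involves neither $g$ nor $\phi$. The world states therefore form a Markov chain whose law does not depend on $\phi$, and this law determines $\eta$. ■

## References

D. Aberdeen and J. Baxter. Internal-state policy-gradient algorithms for partially observable Markov decision processes. Manuscript, 2002.

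K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

P. L. Bartlett and J. Baxter. Estimation and approximation bounds for gradient-based reinforcement learning. *Journal of Computer and System Sciences*, 64:133–150, 2002.

J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726, 1962.

P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56:143–146, 2002.

M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

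H. Kimura and S. Kobayashi. An analysis of actor/critic algorithms using eligibility traces: Reinforcement learning with imperfect value functions. In *International Conference on Machine Learning*, 1998.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

P. J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5:401–413, 1968.

R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 1998.

V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, 27:3255–3304, 2017.

H. Yu. A function approximation approach to estimation of policy gradient for POMDP with structured policies. In *Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1421.

H. Yu. On convergence of emphatic temporal-difference learning. In *Conference on Learning Theory*, 2015. arXiv:1506.02582.
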